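# How Many Like-Minded Voters Guarantee an Equilibrium in a Gibbard–Satterthwaite Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The game played by Gibbard–Satterthwaite manipulators under $k$-Approval may have no Nash equilibrium in pure strategies. We ask how many voters must share each strategy set before an equilibrium is guaranteed, when ties are broken by a fixed order. Four suffice if every player has one insincere ballot, $2L$ suffice if every player has at most $L$ ballots, and three suffice if all players are manipulators who use minimal manipulations. These bounds hold for every $k$ and for any number of candidates and of groups. They are exact for $k\ge14$, $k\ge 8^L$ and $k\ge17$, respectively. For arbitrary strategy sets the number required grows linearly in $k$. We also give a bound for all scoring rules, which is exact for two-ballot games under Borda.

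## 1 Introduction

Every onto and non-dictatorial voting rule with at least three candidates sometimes rewards a voter for misreporting his preferences (Gibbard, 1973; Satterthwaite, 1975). When several voters have this opportunity, each must consider what the others will do. Elkind et al. (2015) and Grandi et al. (2017) model this as a *Gibbard–Satterthwaite game*, or GS-game, in which every manipulator chooses between his sincere vote and some of his manipulations.

Under $k$-Approval, the known conditions for a pure Nash equilibrium become more demanding as $k$ grows. Grandi et al. obtain existence for Plurality, for 2-Approval with sound manipulations, and for 3-Approval with minimal manipulations. For 4-Approval they show that even minimality is insufficient.

In their counterexamples no two manipulators are alike. In an election of any size, however, a manipulator may well have company. We ask whether company restores equilibrium, and how much of it is needed. The following example shows what is at stake.

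**Example 1.** Eight voters use 2-Approval with tie-breaking order $w>x>f$. Their preferences are in Table 1.

| voters 1–3 | voter 4 | voters 5–6 | voters 7–8 |
|:-:|:-:|:-:|:-:|
| $x$ | $w$ | $w$ | $f$ |
| $w$ | $x$ | $f$ | $x$ |
| $f$ | $f$ | $x$ | $w$ |

*Table 1: A profile with three like-minded manipulators.*

The scores of $w,x,f$ are $6,6,4$. Each of the first three voters can elect $x$ by approving $f$ in place of $w$. When $0,1,2,3$ of them do so, the winners are $w,x,x,f$. So in every situation one of them can change the result.

If voter 4 shares their ranking, the sequence becomes $w,x,x,f,f$. At its last entry no member of the group can change the result.

Whenever a group chooses between two $k$-Approval ballots, such a sequence has at most three runs. A group of four therefore always has a position at which none of its members is pivotal. But this position depends on what the other groups do, and one might expect the necessary group size to grow with the number of groups. We show that it does not.

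Our results are collected in Table 2. A *type* is a group of players with the same strategy set, and a ballot count includes the sincere ballot. The numbers of candidates and of types are unrestricted.

| Rule and strategy sets | Members per type that suffice | Members per type that do not |
|---|:-:|:-:|
| $k$-Approval, GS-games with minimal manipulations | $3$ | $2$, for $k\ge17$ |
| $k$-Approval, two ballots | $4$ | $3$, for $k\ge14$ |
| $k$-Approval, at most $L$ ballots | $2L$ | $2L-1$, for $k\ge8^L$ |
| $k$-Approval, arbitrary sets | $2k+2$ | $\lfloor (k-5)/2\rfloor$, for $k\ge9$ |
| Scoring rules, two ballots whose difference takes at most $q$ values | $2q-2$ | $2q-3$, for Borda and $q\ge3$ |

*Table 2: Group sizes that guarantee a pure Nash equilibrium.*

Outside the first row, the positive results make no assumption on preferences, so they also cover countermanipulators. The negative results all hold for GS-games in which members of a type have identical rankings.

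Section 2 reviews related work, and Sections 3 and 4 set up the model. Section 5 proves the existence results for $k$-Approval, and Section 6 gives the counterexamples. Section 7 treats other scoring rules. Sections 8 and 9 discuss the results and conclude.

## 2 Related Work

Equilibria of voting games have been studied since Farquharson (1969); see also Myerson and Weber (1993). When all voters may cast all ballots, equilibria are usually plentiful. Under Plurality, for instance, three or more voters may simply all name the same candidate. Much of the literature therefore looks for refinements, such as truth bias (Obraztsova et al., 2013). In a GS-game unanimity is generally unavailable, and existence itself is in question.

The closest work is that of Grandi et al. (2017), which builds on Elkind et al. (2015). We use their model, their description of types by strategy sets, and their notion of minimality. Elkind et al. (2017) study dominance in the same setting. We know of no earlier guarantee of equilibrium for these games in terms of the sizes of types.

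Slinko and White (2014) introduced the situation of Example 1, in which like-minded voters choose between sincerity and a common manipulation and may overshoot. Peters and Veselova (2023) study when such manipulation is safe. In both papers a single group is strategic, whereas our concern is the interaction of many groups. Berker et al. (2026) also count copies of a voter, but their copies are sincere and measure the value of a manipulation.

Since most of our existence results ignore preferences, they establish Nash-solvability of a game form (see Gurvich and Naumova, 2022). Results on large games with small individual influence (Daskalakis and Papadimitriou, 2007; Azrieli and Shmaya, 2013) give approximate pure equilibria. Their hypothesis fails here, because one vote can change the winner.

Two familiar ideas are related to our method. The isolation lemma (Mulmuley et al., 1987) separates a maximiser from its rivals using random weights, whose range grows with the number of coordinates. Our construction is deterministic and has no such dependence. Its additive corrections resemble the transfers that support an allocation in quasi-linear mechanism design (Rochet, 1987).

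## 3 Preliminaries

There is a set $C$ of $m$ candidates, and a *profile* $V$ lists the voters' strict rankings of $C$. We call voters "he" and candidates "she".

A *scoring rule* awards points according to positions in a vote. The candidate with the highest total wins, with ties broken by a fixed order $>$. Under *$k$-Approval*, where $1\le k<m$, each of the first $k$ positions earns one point and the others earn none. Under *Borda*, position $j$ earns $m-j$ points.

A *ballot* is the vector $a\in\mathbb R^C$ of points awarded by a vote. Votes with the same ballot are interchangeable, so we work with ballots. Under $k$-Approval we identify a ballot with the set of $k$ candidates it approves. For a list $M$ of ballots, $M(c)$ denotes the total number of points it gives to $c$.

## 4 The Model

Let $w$ be the winner at $V$. A voter is a *GS-manipulator* if, by changing his own ballot only, he can elect a candidate whom he prefers to $w$. His *target* is the best candidate he can elect in this way. A *GS-manipulation* is a ballot that elects his target when everybody else is sincere.

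In a *voting manipulation game*, each player $i$ is a voter with a set $A_i$ of ballots that contains his sincere one. All other voters are sincere, and players compare action profiles by their winners. The game is a *GS-game* if every insincere ballot in every $A_i$ is a GS-manipulation of $i$. A voter with only one available ballot has no decision to make, so we do not count him as a player.

A *Nash equilibrium* is an action profile from which no player can profitably deviate; all equilibria in this paper are pure. A player is *pivotal* at an action profile if some deviation within $A_i$ changes the winner. An action profile with no pivotal player is an equilibrium whatever the preferences are.

**Definition 1.** A *type* is a maximal set of players who have the same set of ballots.

We also need the classification of $k$-Approval manipulators given by Grandi et al. (2017). A manipulator with target $x$ is either a *promoter*, who sincerely approves neither $x$ nor $w$, or a *demoter*, who approves both.

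- A promoter's *minimal* manipulation approves $x$ in place of his $k$th candidate.
- A demoter's *minimal* manipulation drops as few candidates as possible and replaces them by his best unapproved candidates.

The candidates dropped in the second case are exactly those ahead of $x$ at $V$. All of these must be dropped, since he cannot raise the score of $x$. If he dropped any other candidate, he could keep her, omit the last replacement, and still elect $x$. Thus each manipulator has at most one minimal ballot.

**Assumption 1 (Minimality).** Every insincere ballot of every player is a minimal GS-manipulation.

## 5 Nash Equilibria

### 5.1 Reduction to a single type

We first isolate a property that concerns one type alone and does not refer to the rest of the election.

**Definition 2.** Consider a type with $r$ members and ballot set $A$. A function $h\colon C\to\mathbb R$ is a *handicap* for this type if every candidate $c$ has a list $M_c\in A^r$ with the following property. Whenever $M\in A^r$ differs from $M_c$ in at most one entry,
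$$h(c)+M(c)\ \ge\ h(d)+M(d)\qquad\text{for all } d\in C .$$

In words, starting from the scores $h$, the type can give any candidate a share of the lead that no single member can take away.

**Lemma 1.** *Under any scoring rule, if every type has a handicap, then some action profile has no pivotal player.*

*Proof.* Let $h_T$ be a handicap for type $T$, and let $b$ be the vector of points given by the non-players. Let $c$ be the winner, after tie-breaking, for the score vector $b-\sum_T h_T$. Let each type $T$ cast its list for $c$.

Let $M_T$ be the list cast by $T$ either at this action profile or after one deviation. The score vector is
$$\Big(b-\sum_T h_T\Big)+\sum_T\,(h_T+M_T).$$
Candidate $c$ maximises every summand. A candidate who ties with $c$ in total must therefore tie with her in the first summand, and so loses the tie-break. Hence $c$ wins both before and after any deviation. ∎

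### 5.2 $k$-Approval with boundedly many ballots

Fix a type with $r$ members and ballot set $A$ under $k$-Approval. Let $O(c)$ be the set of ballots in $A$ that give $c$ the most points. This is the set of ballots approving $c$ if there are any, and is $A$ otherwise.

For a list $M$, let $\ell(d,M)$ be the number of its entries outside $O(d)$. Let $\varepsilon(c,d)\in\{0,1,2\}$ be the number of non-empty sets among $O(c)\setminus O(d)$ and $O(d)\setminus O(c)$.

**Lemma 2.** *Suppose that a function $g\colon C\to\mathbb R$ and lists $M_c\in O(c)^r$ satisfy*
$$\ell(d,M_c)\ \ge\ g(d)-g(c)+\varepsilon(c,d)\qquad\text{for all }c,d\in C. \tag{1}$$
*Then the type has a handicap.*

*Proof.* Put $h(d)=g(d)-r\max_{a\in A}a(d)$, so that $h(d)+M(d)=g(d)-\ell(d,M)$. Since $\ell(c,M_c)=0$, condition (1) says that $c$ leads $d$ by at least $\varepsilon(c,d)$ at $M_c$.

Replacing an entry $a\in O(c)$ by $a'$ changes this lead by
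$$\big([a'\notin O(d)]-[a'\notin O(c)]\big)-[a\notin O(d)],$$
where brackets denote indicators. The expression in parentheses is $-1$ only if $a'\in O(d)\setminus O(c)$. The last indicator is $1$ only if $a\in O(c)\setminus O(d)$. So the lead falls by at most $\varepsilon(c,d)$. ∎

**Theorem 3.** *Suppose that, in a voting manipulation game under $k$-Approval, every type has at least twice as many members as ballots. Then the game has a Nash equilibrium at which no player is pivotal.*

*Proof.* For a given type, put $g(c)=-|O(c)|$. Let $M_c\in O(c)^r$ contain each ballot of $O(c)$ at least twice. Then
$$\ell(d,M_c)\ \ge\ 2\,|O(c)\setminus O(d)|\ =\ g(d)-g(c)+|O(c)\setminus O(d)|+|O(d)\setminus O(c)| .$$
This implies (1), and Lemmas 2 and 1 finish the proof. ∎

In particular, four members per type suffice when each player has one insincere ballot.

### 5.3 $k$-Approval with arbitrary strategy sets

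A player who considers all his manipulations may have very many ballots. The next bound does not depend on their number.

**Theorem 4.** *Suppose that, in a voting manipulation game under $k$-Approval, every type has at least $2k+2$ members. Then the game has a Nash equilibrium at which no player is pivotal.*

*Proof.* Fix a type. Let $K(c)$ be the intersection of the ballots in $O(c)$, and put $g(c)=|K(c)|$. We construct lists satisfying (1).

If $O(c)\ne A$, then $O(c)$ is exactly the set of ballots approving $c$. Consequently,
$$O(d)\not\subseteq O(c)\quad\Longrightarrow\quad c\in K(c)\setminus K(d). \tag{2}$$

Fix $c$ and write $K=K(c)$. Choose a minimal non-empty family $a_1,\dots,a_p\in O(c)$ with intersection $K$. By minimality, for each $j$ there is a candidate $e_j$ who belongs to all these ballots except $a_j$. (For $p=1$, take any candidate outside $a_1$.)

Call a candidate *ordinary* if she is outside $K\cup\{e_1,\dots,e_p\}$. Each $a_j$ contains exactly $\rho=k-|K|-(p-1)$ ordinary candidates. Form $M_c$ from

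1. two copies of each $a_j$;
2. $\rho$ further copies of $a_1$;
3. for each ordinary $e\in a_1$, one further copy of some $a_j$ that omits $e$.

This uses $2p+2\rho\le 2k+2$ entries. Fill any remaining entries with $a_1$.

We now check (1) for a candidate $d$. If $O(c)\subseteq O(d)$, then $K(d)\subseteq K$ and $\varepsilon(c,d)\le1$. By (2), the inclusion $K(d)\subseteq K$ is strict when $\varepsilon(c,d)=1$. The right side of (1) is thus at most zero.

Suppose instead that $O(c)\not\subseteq O(d)$. Then $O(d)$ is the set of ballots approving $d$, and $d\notin K$. If $\varepsilon(c,d)=2$, then $K\setminus K(d)$ is non-empty by (2). So it is enough to prove
$$\ell(d,M_c)\ \ge\ |K(d)\setminus K|+1. \tag{3}$$

Let $J=\{j: d\notin a_j\}$, which is non-empty. If $J=\{1,\dots,p\}$, then $\ell(d,M_c)=r\ge k+1$, and (3) holds.

Otherwise we use the fact that $K(d)\subseteq a_j$ for every $j\notin J$. It shows that $K(d)$ contains $e_j$ only if $j\in J$, and that the number $u$ of ordinary candidates in $K(d)$ is at most $\rho$. Hence $|K(d)\setminus K|\le |J|+u$.

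Step 1 supplies $2|J|\ge|J|+1$ entries that omit $d$. If $1\in J$, step 2 supplies $\rho\ge u$ more. If $1\notin J$, every ordinary $e\in K(d)$ lies in $a_1$, and the ballot chosen for $e$ in step 3 has its index in $J$. This again supplies $u$ more entries, and (3) follows. ∎

For the absence of pivotal players, $2k+2$ is best possible. Take a set $D$ of $k+1$ candidates and $2k+1$ players with the ballots $D\setminus\{d\}$, $d\in D$. Let the non-players give equal scores to the members of $D$, and $2k+1$ points more to a candidate $b\notin D$ who loses all ties. Let everyone else be far behind.

If some $d\in D$ wins, then nobody omits her, and any player can unseat her. If $b$ wins, then some $d$ is omitted by exactly one player, who is pivotal.

### 5.4 $k$-Approval with minimal manipulations

Minimality saves one member per type. The proof uses the players' preferences, and its first case adapts the argument of Grandi et al. for 3-Approval.

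**Theorem 5.** *For every $k$, a $k$-Approval GS-game that satisfies the Minimality Assumption and has at least three members of each type has a Nash equilibrium.*

*Proof.* Add to the scores distinct numbers from $[0,1)$ that represent the tie-breaking order, and call the results *standings*. Let $\sigma$ denote the standings at $V$. Every target $x$ satisfies $\sigma(w)-1<\sigma(x)<\sigma(w)$. Every candidate $f$ added by a demoter with target $x$ satisfies $\sigma(f)+1<\sigma(x)$.

*Case 1: some player is a promoter.* Among the promoters, choose one whose target $p$ has the largest $\sigma$, and let him alone manipulate. He does not gain by reverting. Suppose that another player $j$ manipulates as well.

- If $j$ does not drop $p$, her standing is at least $\sigma(p)+1>\sigma(w)$. Another candidate can exceed $\sigma(w)$ only if $j$ is a promoter and she is his target. By the choice of $p$, the winner is still $p$.
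- If $j$ is a demoter with target $x$ and drops $p$, then $p$ has standing $\sigma(p)>\sigma(x)$. Everyone else has standing at most $\sigma(x)$, so $p$ still wins.
- If $j$ is a promoter and drops $p$, the new winner is $w$ or the target of $j$. He sincerely approves $p$ and neither of these, so he loses.

Thus we have an equilibrium.

*Case 2: all players are demoters.* Members of a type $T$ have the same sincere ballot, namely the one containing $w$. They therefore have the same target and add the same set $F_T$.

Let $x$ be the target with the smallest $\sigma$, and let $T_0$ be a type with this target. Put $R=\{d:\sigma(d)>\sigma(x)\}$. Every dropped candidate lies in $R$, and no added candidate lies in $R\cup\{x\}$.

Set $\theta_{T_0}=2$, and $\theta_T=1$ for all other types. Choose $c\notin R$ to maximise
$$\Phi(c)=\sigma(c)+\sum_{T:\,c\in F_T}\theta_T .$$
Then $\Phi(c)\ge\Phi(x)=\sigma(x)$. Let $\theta_T+1$ members of $T$ manipulate if $c\in F_T$, and $\theta_T-1$ otherwise.

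Let $y_T$ be the number of manipulating members of $T$ after at most one deviation. The standing of any $d\notin R$ is
$$\Phi(d)+\sum_{T:\,d\in F_T}(y_T-\theta_T).$$
Here $y_T\ge\theta_T$ if $c\in F_T$, and $y_T\le\theta_T$ otherwise. So $c$ beats all other candidates outside $R$, and her standing is at least $\sigma(x)$. If $y_{T_0}\ge1$, all members of $R$ have standing at most $\sigma(w)-1<\sigma(x)$, and $c$ wins.

The only remaining deviation occurs when $c\notin F_{T_0}$ and the sole manipulating member of $T_0$ reverts. If $c\in F_T$ for some other type $T$, her standing is still at least $\Phi(c)+1>\sigma(w)$, and she wins. Otherwise he was the only player manipulating, and his deviation replaces his target $x$ by $w$. In neither case does he gain. ∎

## 6 Games without Nash Equilibria

The following lemma lets us prescribe sincere scores without creating further manipulators. The device of ranking $w$ just below the approval line appears in the 4-Approval example of Grandi et al.

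**Lemma 6.** *Suppose we are given $n$ voters who rank a set $C_0$ of more than $k$ candidates, a tie-breaking order, and a function $t\colon C_0\to\mathbb Z$. We can add voters, and add candidates whom the given voters rank last, so that under $k$-Approval:*

1. *the sincere scores on $C_0$ equal $t$ up to a common constant;*
2. *no added candidate wins, however the given voters vote;*
3. *no added voter is a GS-manipulator.*

*Proof.* Shift $t$ so that all its values are at least $2n+2$, and let $w$ be the winner for $t$. For each point that a candidate $c\in C_0$ still needs, add a voter who approves $c$ and $k-1$ fresh candidates. He ranks $w$ first if $c=w$, and in position $k+1$ otherwise.

Whatever the given voters do, a fresh candidate has at most $n+1$ points and an original one has at least $n+2$. An added voter already gives every candidate he prefers to $w$ the largest possible advantage over $w$, so he cannot manipulate. ∎

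We include in $C_0$ a supply of *dummies*, whose values of $t$ are so low that they never win. The other members of $C_0$ are *real*. A ballot specified by fewer than $k$ real candidates is filled up with dummies. A player ranks the dummies on his sincere ballot immediately after the real candidates on it.

In all three constructions of this section, members of a type have the same ranking and the players are the only GS-manipulators.

### 6.1 Boundedly many ballots

We embed a three-player version of matching pennies (cf. Jordan, 1993) in the parities of the numbers of different ballots that the types use.

**Theorem 7.** *Let $L\ge2$ and $k\ge8^L$, or let $L=2$ and $k\ge14$. There is a $k$-Approval GS-game with three types, each having $L$ ballots and $2L-1$ members, that has no Nash equilibrium.*

*Proof.* Index the types modulo 3. Label the ballots of each type by $I=\{0,\dots,L-1\}$, where $0$ is the sincere ballot.

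The real candidates are the triples $S=(S_1,S_2,S_3)$ of non-empty subsets of $I$, with one restriction: if two coordinates equal $\{0\}$, the third must be $\{0\}$ or $I$. Let $w=(\{0\},\{0\},\{0\})$. Let $x_i$ have $I$ in coordinate $i$ and $\{0\}$ elsewhere. The tie-breaking order begins with $w,x_1,x_2,x_3$ and continues by increasing $|S_1|+|S_2|+|S_3|$.

Type $i$ ranks the real candidates in four tiers:

1. first $x_i$, and then all $S\notin\{x_1,x_2,x_3\}$ with $0\in S_i$ and $|S_i|\not\equiv|S_{i-1}|\pmod 2$;
2. the remaining $S$ with $0\in S_i$ and $S_i\ne I$;
3. all $S$ with $0\notin S_i$;
4. the remaining $S$, all of which have $S_i=I$.

Its ballot with label $j$ approves those $S$ in the first three tiers for which $j\in S_i$. These $L$ ballots are distinct. Ballot $0$ approves exactly the first two tiers, so it is sincere.

Each ballot has fewer than $8^L$ real candidates. For $L=2$ it has at most eight with $S_i=\{j\}$ and six with $S_i=I$, hence at most 14.

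Apply Lemma 6 with $t(S)=-(2L-1)\,|\{i:0\notin S_i\}|$. At every action profile, the score of $S$ is then a constant minus the number of players whose label lies outside their type's coordinate of $S$.

Let $U_i$ be the set of labels used by type $i$. The winner is the first $S$ in the tie-breaking order with $S_i\supseteq U_i$ for all $i$. Call type $i$ *active* if $U_i\ne\{0\}$. The winner is therefore $w$ if no type is active, $x_i$ if only type $i$ is active, and $U=(U_1,U_2,U_3)$ otherwise.

In particular, any insincere ballot of type $i$, cast alone, elects its top candidate $x_i$. So this is a GS-game, and the sincere profile is not an equilibrium.

Suppose that only type $j$ is active, and let $i=j-1$. The winner $x_j$ is in tier 2 of type $i$. If a member of type $i$ switches to label $1$, then $|U_i|=2$ and $|U_{i-1}|=1$, so the new winner is in his tier 1.

Suppose that at least two types are active, so that $U$ wins. Since three is odd, some $i$ has $|U_i|\equiv|U_{i-1}|\pmod 2$. Then $U$ is outside tier 1 of type $i$.

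- If $U_i\ne I$, two members of type $i$ use the same label. Let one of them switch to an unused label, choosing $0$ if it is unused. Now $U_i$ contains $0$ and its size has changed parity, so the winner is in tier 1.
- If $U_i=I$, then $U$ is in tier 4. As type $i$ has fewer than $2L$ members, some label is used exactly once. Let its user switch to another label. The new winner is the new triple $U$ or some $x_j$ with $j\ne i$. Her $i$th coordinate is not $I$, so she is in a higher tier.

Thus every action profile admits a profitable deviation. ∎

### 6.2 Minimal manipulations

**Theorem 8.** *For every $k\ge17$ there is a $k$-Approval GS-game that satisfies the Minimality Assumption, has four types with two members each, and has no Nash equilibrium.*

*Proof.* There are 26 real candidates: the set $W=\{w_1,\dots,w_8\}$, three candidates $x_1,x_2,x_3$, and a candidate $f_S$ for each non-empty $S\subseteq\{1,2,3,4\}$. Put $t(f_S)=-|S|$, and $t=0$ on the other real candidates. The tie-breaking order is
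$$\begin{gathered}w_1>\dots>w_8>x_1>x_2>f_1>x_3>f_3>f_{23}>f_2>f_4>f_{12}>f_{14}\\ >f_{24}>f_{34}>f_{134}>f_{123}>f_{13}>f_{124}>f_{234}>f_{1234}.\end{gathered}$$

Let $F_i=\{f_S:i\in S\}$, a set of eight candidates. Table 3 specifies the types.

| Type $i$ | Top candidate | Dropped set $R_i$ | Bottom set $B_i$ |
|:-:|:-:|:-:|:-:|
| 1 | $x_1$ | $W$ | $x_2,x_3,f_3$ |
| 2 | $x_2$ | $W\cup\{x_1\}$ | $f_1,f_{13},f_{134}$ |
| 3 | $x_3$ | $W\cup\{x_1,x_2\}$ | $f_1$ |
| 4 | $x_1$ | $W$ | $f_{123}$ |

*Table 3: The four types.*

Type $i$ sincerely approves all real candidates outside $F_i\cup B_i$, of which there are at most 17. Below the approval line it ranks $F_i$, then two dummies, then $B_i$. Its insincere ballot replaces $R_i$ by the best $|R_i|$ unapproved candidates, that is, by $F_i$ and at most two dummies.

Cast alone, this ballot elects the type's top candidate. Moreover, $R_i$ is exactly the set of candidates ahead of her at $V$. So the ballot is a minimal GS-manipulation.

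Let $y_i\in\{0,1,2\}$ members of type $i$ manipulate. Put $P=\{i:y_i=2\}$ and $U=\{i:y_i\ge1\}$. Up to the common constant, $f_S$ has score $\sum_{i\in S}(y_i-1)$. This is at most $|P|$, with equality exactly when $P\subseteq S\subseteq U$. The other real candidates have score at most $0$, and $x_3$ has score exactly $0$.

If $P=\emptyset$, the winner is therefore the first candidate with score $0$. Otherwise she is the first $f_S$ with $P\subseteq S\subseteq U$. This is $f_P$, except possibly when $P=\{2\}$ or $P=\{1,3\}$.

Table 4 gives a deviation for each of the 81 vectors $y$. The symbol $*$ stands for $0$ or $1$, and $\bullet$ for any value. We write $i{\uparrow}$ when one more member of type $i$ manipulates, and $i{\downarrow}$ when one fewer does.

| $y$ | Winner | Deviation | New winner |
|:-:|:-:|:-:|:-:|
| $(*,0,0,*)$ | $w_1$ or $x_1$ | $2{\uparrow}$ | $x_2$ |
| $(0,1,0,*)$ | $x_2$ | $3{\uparrow}$ | $x_3$ |
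| $(1,1,0,*)$ | $x_2$ | $1{\uparrow}$ | $f_1$ |
| $(0,*,1,*)$ | $x_3$ | $1{\uparrow}$ | $f_1$ |
| $(1,*,1,*)$ | $f_1$ | $3{\uparrow}$ | $f_3$ |
| $(2,0,0,*)$ | $f_1$ | $1{\downarrow}$ | $x_1$ |
| $(2,1,0,*)$ | $f_1$ | $2{\uparrow}$ | $f_{12}$ |
| $(2,*,1,*)$ | $f_1$ | $3{\uparrow}$ | $f_{13}$, $f_{123}$ or $f_{134}$ |
| $(*,2,0,*)$ | $f_2$ | $2{\downarrow}$ | $x_2$ |
| $(*,2,1,*)$ | $f_{23}$ | $3{\downarrow}$ | $f_2$ |
| $(0,*,2,*)$ | $f_3$ | $3{\downarrow}$ | $x_3$ |
| $(1,*,2,*)$ | $f_3$ | $1{\uparrow}$ | $f_{13}$, $f_{123}$ or $f_{134}$ |
| $(2,0,2,0)$ | $f_{13}$ | $2{\uparrow}$ | $f_{123}$ |
| $(2,1,2,0)$ | $f_{123}$ | $4{\uparrow}$ | $f_{134}$ |
| $(2,1,2,1)$ | $f_{134}$ | $2{\uparrow}$ | $f_{123}$ |
| $(2,0,2,1)$ | $f_{134}$ | $4{\downarrow}$ | $f_{13}$ |
| $(2,2,\bullet,*)$ | $f_{12}$ or $f_{123}$ | $1{\downarrow}$ | $f_2$ or $f_{23}$ |
| $(*,2,2,*)$ | $f_{23}$ | $2{\downarrow}$ | $f_3$ |
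| $(*,\bullet,\bullet,2)$ | $f_P$ | $4{\downarrow}$ | $x_1,x_2,x_3,f_1,f_2,f_3$ or $f_{23}$ |
| $(2,\bullet,\bullet,2)$ | $f_P$ | $1{\downarrow}$ | $f_{P\setminus\{1\}}$ |

*Table 4: A profitable deviation from every action profile.*

In the first two rows the deviator obtains his top candidate. Every other move $i{\uparrow}$ takes the winner from $B_i$ to $F_i$. Every move $i{\downarrow}$ takes the winner from $F_i$ to a candidate whom type $i$ sincerely approves. Hence all the deviations are profitable. ∎

### 6.3 Arbitrary strategy sets

The linear growth of the bound in Theorem 4 cannot be avoided.

**Theorem 9.** *For every $k\ge9$ there is a $k$-Approval GS-game with two types, each having $r=\lfloor(k-5)/2\rfloor$ members, that has no Nash equilibrium.*

*Proof.* There are $2r+5\le k$ real candidates, all with $t=0$. In tie-breaking order they are

- $w,x_1,x_2$;
- the *decoys* $d^i_j$, for $i\in\{1,2\}$ and $1\le j<r$;
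- the *finalists* $f_{00},f_{01},f_{10},f_{11}$.

Both types sincerely approve all real candidates. Type $i$ ranks $x_i$ first, then the finalists, then the decoys in reverse tie-breaking order, and then $x_{3-i}$ and $w$. Type 1 prefers $f_{00},f_{11}$ to $f_{01},f_{10}$, and type 2 has the opposite preference.

Type $i$ has insincere ballots $a^i_1,\dots,a^i_r$, each of which drops $w$ and $x_{3-i}$. For $j<r$, ballot $a^i_j$ also drops $d^i_j$. Ballot $a^i_r$ also drops the two finalists whose $i$th index is $0$.

The winner is the first real candidate whom nobody drops; $f_{11}$ is never dropped. Each $a^i_j$ alone elects $x_i$, so this is a GS-game. We exhibit a profitable deviation for every possible winner.

If $w$ wins, everyone is sincere and any player gains by manipulating. If $x_i$ wins, type $3-i$ is entirely sincere, while $w$ and $x_{3-i}$ have been dropped. A member of type $3-i$ then gains by manipulating, since this elects a decoy or a finalist.

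If $d^i_j$ wins, at most $r-2$ decoys of type $i$ have been dropped. Some member of that type can therefore switch to $a^i_j$ without restoring any decoy. This elects a later decoy or a finalist, and he gains.

If a finalist wins, each type $i$ uses all of $a^i_1,\dots,a^i_{r-1}$ and has exactly one further member. The $i$th index of the winner is $1$ precisely when that member casts $a^i_r$. He can flip this index by switching to $a^i_r$ or to $a^i_1$, and one of the two types gains from a flip. ∎

## 7 Other Scoring Rules

Lemma 1 applies to every scoring rule. For two-ballot games, what matters is the number of different amounts by which an insincere vote changes the scores.

**Theorem 10.** *Consider a voting manipulation game under any scoring rule. For each type, list its ballots as $a_0,\dots,a_{L-1}$, and let $q_j$ be the number of distinct entries of $a_j-a_0$. If every type has at least $2\sum_{j\ge1}(q_j-1)$ members, then the game has a Nash equilibrium at which no player is pivotal.*

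*Proof.* Fix a type with $r$ members. Let $\delta_{j,0}<\dots<\delta_{j,q_j-1}$ be the distinct entries of $a_j-a_0$, and let $u_j(c)$ be the index of the entry at $c$.

Choose lines $\lambda_{j,u}(y)=\beta_{j,u}+\delta_{j,u}\,y$ such that $\lambda_{j,u-1}$ and $\lambda_{j,u}$ cross at $y=2u-1$. For fixed $j$, both the slopes and the crossing points increase with $u$. Hence $\lambda_{j,u}$ is a highest line throughout $[2u-1,2u+1]$.

Put $h(d)=\sum_{j\ge1}\beta_{j,u_j(d)}-r\,a_0(d)$. If a list $M$ contains $y_j$ copies of $a_j$, then
$$h(d)+M(d)=\sum_{j\ge1}\lambda_{j,u_j(d)}(y_j).$$
Let $M_c$ contain $2u_j(c)$ copies of $a_j$ for each $j\ge1$, with $a_0$ in the remaining entries. One deviation changes each $y_j$ by at most one, so $c$ still maximises every summand. Thus $h$ is a handicap, and Lemma 1 applies. ∎

With two ballots per player, $2m-2$ members per type therefore suffice under every scoring rule. Under Borda, four suffice if each player's one insincere vote is obtained by moving a single candidate, since then $q_1\le3$. For general Borda manipulations no constant suffices, and the two-ballot bound is exact.

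**Theorem 11.** *For every $q\ge3$ there is a Borda GS-game without a Nash equilibrium that has three types, each consisting of $2q-3$ identical voters with two ballots whose difference has $q$ distinct entries.*

*Proof.* The real candidates are the vectors $u\in\{0,\dots,q-1\}^3$. Ties favour a smaller coordinate sum. Type $i$, indexed modulo 3, ranks the unit vector $e_i$ first among the real candidates. Next come the other $u$ with $u_i\not\equiv u_{i-1}\pmod2$, and then the rest.

In this ranking, give each real candidate $q-2$ private dummies immediately above her and one immediately below. The insincere vote moves each $u$ up by $u_i-1$ places, or down by one if $u_i=0$. The resulting score changes take exactly the values $-1,0,\dots,q-2$.

We fix the sincere scores by a standard device, using voters who have only their sincere ballot. Take a real candidate $c$ and a dummy $z$, and list the other candidates in an order $X$. The pair of votes $c\,z\,X$ and $X^{\rm rev}\,c\,z$ gives $m$ points to $c$, $m-2$ to $z$, and $m-1$ to everyone else.

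With such pairs we make the sincere score of $u$ equal to $\tau-\sum_i u_i(u_i-1)$ for a constant $\tau$. We also put the dummies so far behind that they cannot win, however the players vote.

If $y_i$ members of type $i$ manipulate, the score of $u$ is
$$\tau+\sum_i\big((u_i-1)y_i-u_i(u_i-1)\big).$$
Raising $u_i$ from $j-1$ to $j$ adds $y_i-2(j-1)$. By the tie-breaking order, the winner has $u_i=\lceil y_i/2\rceil$ for all $i$. A lone manipulator of type $i$ thus elects $e_i$, so this is a GS-game.

At any action profile, the winner has $u_i\equiv u_{i-1}\pmod 2$ for some $i$. If $y_i$ is odd, a member of type $i$ can lower it by one. If $y_i$ is even, a member can raise it by one, because $2q-3$ is odd. Either move changes the parity of $u_i$ and is profitable. ∎

## 8 Discussion of the Results

**Countermanipulators.** Theorems 3, 4 and 10 do not ask why a ballot belongs to a strategy set. They cover countermanipulations and more sophisticated strategies, and members of a type may have different rankings. By Lemma 1, different types in the same game may also meet the conditions of different theorems.

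**Small groups.** Giving players company can destroy equilibria. In the game of Theorem 8, suppose that only one member of each type is strategic. Then $y=(1,1,0,0)$ is an equilibrium. With two members per type there is none, while with three Theorem 5 applies.

**Quality of equilibria.** We guarantee existence only. As Example 1 shows, an action profile with no pivotal player can elect a candidate whom the players dislike. Such a profile also fails to survive truth bias unless everyone is sincere.

**Computation.** The existence proofs are constructive. If the strategy sets are listed explicitly and the scores are rational, they produce an equilibrium in polynomial time.

## 9 Conclusions

Under $k$-Approval with a fixed tie-breaking order, a voting manipulation game can lack a pure equilibrium only if some type is small. For large $k$ we have found exactly how many members per type are needed: three for GS-games with minimal manipulations, four for one arbitrary insincere ballot, and $2L$ for $L$ ballots.

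Several questions remain open. For arbitrary strategy sets and $k\ge9$, our bounds place the least sufficient group size between $\lfloor(k-3)/2\rfloor$ and $2k+2$, and we do not know its exact value. We have not determined the smallest $k$ for which Theorems 7 and 8 hold. It would also be interesting to know whether bounds independent of the number of types exist for rules such as Maximin or Copeland.
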